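# Independent Null p-Values from One Regularization Path under Model-X or Independent-Noise Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse risk prediction models are fitted along a path of penalties. The penalty, and the parameters of any stability selection built on the path, are usually chosen after looking at the data. How many irrelevant features has such a procedure picked up?

In this paper we find the joint law of the null features along the path. We assume i.i.d. rows, and either that the null features are independent noise or that model-X knockoffs are available. The response model is arbitrary. To each feature we attach the probability that a resampled copy would have reached the $\ell_1$ path no later than the feature did. After random tie-breaking, the null p-values are *exactly independent and uniform*, for every sample size and every differentiable convex loss that is bounded below. They come from one path on the original features, with no refitting. For the Lasso with standard Gaussian noise features we also prove a reflection principle: the p-value lies between the naive p-value at entry and twice that value, and the factor two is sharp. As a consequence, top-k stability selection with complementary pairs and a threshold above 1/2 admits high-probability error bounds and false discovery rate control, even when $k$, the penalty grid and the threshold are chosen from the data.

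## 1 Introduction

Risk prediction from electronic health records starts with many candidate features and few labeled patients. Clinicians act on the features that a model reports, so they need to know how many are irrelevant. The Lasso and sparse logistic regression return a whole path of feature lists. Top-k stability selection [1] pools this path by averaging the $k$ largest subsample selection frequencies of each feature over a grid $\Lambda$. Its authors suggest cross-validating $k$, build $\Lambda$ from the data, and describe the choice of $\Lambda$ as an open question. To justify such choices, one must know how irrelevant features enter the path as a whole.

The theory of stability selection does not provide this. Meinshausen and Bühlmann [2] bound the expected number of false selections, assuming exchangeable nulls and a selector no worse than random guessing. Later work relaxes these assumptions or sharpens the bound [3, 4]. These are expectation bounds for a rule fixed in advance, and the false discovery rate (FDR) is then approximated by a ratio [5]. Aggregation with FDR control is available when the base procedure is a knockoff filter [6].

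Tests along the Lasso path [7, 8] assume a parametric model, and their null hypothesis is that all signals have already entered. Yet signals and nulls are typically interleaved [9]. Breheny [10] estimates the number of noise features at a given penalty by a Gaussian tail formula. Adding dummy features [11] calibrates the path, but also changes it.

The model-X framework [12] removes the response model. Its knockoff filter gives one independent bit per null feature, and multiple knockoffs [13] give more by placing all the copies in the fit. Its conditional randomization test gives fine p-values, but these require refits and are dependent in general. Distillation [14] reduces the refits, partly by noting that deleting an inactive feature leaves the Lasso unchanged. Independence has been obtained by hiding part of the data from each test [15].

We show that the ordinary path already does the necessary hiding. Until a feature enters, the path learns only that its column has avoided a growing region of $\mathbb R^n$. The probability of that region at the moment of entry is our p-value. In the two settings of Section 2 we obtain:

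- **An exact joint law.** The randomized null p-values are independent and uniform for every $n$, $p$ and response model, however signals and nulls interleave. The result covers sparse logistic regression.
- **A reflection principle.** For squared loss and standard Gaussian noise features, searching the entire path costs at most a factor two over a single penalty, whatever the other features are. The factor is sharp.
- **Error control after tuning.** Top-k stability selection with complementary pairs satisfies one bound simultaneously for all $k$, $\Lambda$ and thresholds above 1/2.

The probabilistic mechanism descends from the statistically equivalent blocks of Tukey and Fraser [16, 17] and from Meyer's time-change theorem [18]. Koka et al. [19] use a related observation to simulate dummy features cheaply: forward selection sees unselected dummies only through projections. What is new, to our knowledge, is the exact independence for the unmodified $\ell_1$ path, the Brownian comparison, and their consequences for stability selection.

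Section 2 sets up the null model. Section 3 presents the p-values and the main theorems, Section 4 applies them to top-k stability selection, and Section 5 concludes. Proofs are in the appendix.

## 2 Motivating Application

Let $X\in\mathbb R^{n\times p}$ have columns $x_1,\dots,x_p$, such as diagnosis counts and lab summaries, and let $y$ hold the outcomes. An unknown set $N$ of features is null. For every feature the analyst specifies a *reference law* $\nu_f$ on $\mathbb R^n$, which needs to be correct only when $f$ is null.

**Assumption 1.** *There is a $\sigma$-field $\mathcal F$ for which $y$, the columns $x_f$ with $f\notin N$, and the laws $\nu_f$ with $f\in N$ are measurable. Given $\mathcal F$, the columns $x_f$, $f\in N$, are independent with laws $\nu_f$.*

With i.i.d. rows, the assumption holds in two standard settings.

- **Independent noise.** The features in $N$ are independent of each other, and jointly independent of the response and the remaining features. Let $\nu_f$ be the law of a random permutation of $x_f$, and let $\mathcal F$ include the multiset of entries of each null column. No distribution needs to be known. If the law of $x_f$ is known, for example $\mathcal N(0,I_n)$, it may be used instead.

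- **Model-X.** The response is independent of the features in $N$ given the other features, and each row has a knockoff copy [12]. That is, exchanging any feature with its copy preserves the joint law of the row and the copy, and the copy is independent of the response given the row. The features may be arbitrarily dependent. Let $\nu_f$ choose its $i$-th entry uniformly from $\{X_{if},\tilde X_{if}\}$, independently over $i$.

To check the second setting, note that the conditional law of the response depends only on the features outside $N$. Since the rows are independent, the law of $(X,\tilde X,y)$ is invariant under exchanging any single null entry with its copy. Given $y$, the non-null columns and the unordered null pairs, all these exchanges are therefore independent fair coins.

In both settings the same argument applies to two disjoint sets of rows chosen independently of the data. The $2|N|$ partial null columns are then conditionally independent. In the first setting, one permutes within each set of rows.

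## 3 Path p-Values

### 3.1 Algorithm

Let $L:\mathbb R^n\to\mathbb R$ be a convex differentiable loss that is bounded below and determined by $y$. The squared and logistic losses are examples. For $\lambda>0$, let $\hat w(\lambda)$ be a solution of

$$\min_w\; L(Xw)+\lambda\|w\|_1. \tag{3.1}$$

We index the path by $t=1/\lambda$ and define the scaled residual

$$u_t=-t\,\nabla L\big(X\hat w(1/t)\big),\qquad u_0=0 .$$

It is continuous in $t$ and does not depend on the choice of solution (Lemma A.1). The optimality conditions are $|\langle x_f,u_t\rangle|\le1$ for all $f$, with $\langle x_f,u_t\rangle=\operatorname{sign}\hat w_f$ when $\hat w_f\ne0$.

For any vector $x\in\mathbb R^n$, whether or not it is a column, define the *arrival time*

$$T(x)=\inf\{t\ge0:\ |\langle x,u_t\rangle|\ge1\}\in[0,\infty]. \tag{3.2}$$

Put $\tau_f=T(x_f)$. A feature selected at $\lambda$ has $\tau_f\le1/\lambda$. Its p-value and randomized p-value are

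$$P_f=\nu_f\{T\le\tau_f\},\qquad U_f=\nu_f\{T<\tau_f\}+\xi_f\,\nu_f\{T=\tau_f\}, \tag{3.3}$$

where the $\xi_f$ are independent uniforms on $[0,1]$, independent of everything else. The observed path is held fixed when $\nu_f$ is evaluated. Clearly $U_f\le P_f$. Algorithm 1 gives a Monte Carlo version.

**Algorithm 1** Path p-Values

**Input:** $X$, $y$, reference laws $\nu_f$, number of copies $m$
**Output:** p-values $\hat P_1,\dots,\hat P_p$

1. Compute the path $(u_t)$ of (3.1) once, on the original features.
2. For each feature $f$, read off $\tau_f$ and draw $x^{(1)},\dots,x^{(m)}$ independently from $\nu_f$.
3. Set $\hat P_f=\big(1+\#\{j:T(x^{(j)})\le\tau_f\}\big)/(m+1)$.

The copies never enter a fit. If the path is stopped early, features that have not arrived receive the value 1, which only increases their p-values.

### 3.2 Theoretical Analysis

Only one property of the path is needed for the exact law.

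**Definition 1. (Sweep)** *A sweep assigns to $y$ and to any family of columns an arrival time $T:\mathbb R^n\to[0,\infty]$, measurably, with the following property. Let $T^\circ$ be the arrival time obtained after deleting a nonempty set $I$ of columns, and let $\tau=\min_{f\in I}T^\circ(x_f)$. Then $T(x)=T^\circ(x)$ whenever either of the two is at most $\tau$.*

The path (3.2) is a sweep, by Lemma A.1. So is any working-set method of the following form. In step $j$ it computes a vector $u_j$ from $y$ and the columns admitted so far, and then admits every column with $|\langle x,u_j\rangle|\ge1$. Here $T(x)$ is the first step at which $x$ passes this test. Deleting $I$ changes no $u_j$ with $j\le\tau$, because no column of $I$ has been admitted before that step. Finite grids and inexact solvers are thus covered, provided the intermediate checks are included in $T$.

**Theorem 3.1. (Exact Null Law)** *Under Assumption 1, for every sweep, and in particular for the path of (3.1), the variables $(U_f)_{f\in N}$ are independent and uniform on $[0,1]$ conditionally on $\mathcal F$.*

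Each null column may change the path, and hence the region used to test every later feature. The theorem says that these effects leave the joint law of the null p-values unchanged. It makes no claim of independence from the non-null p-values. For that reason the next result uses a bound that is uniform in the threshold, in the manner of [20].

Write $H(\theta)=-\log(1-\theta)$, which is close to $\theta$ for small $\theta$, and $S(\theta)=\{f:P_f\le\theta\}$.

**Corollary 3.2. (Error Control along the Path)** *Suppose Assumption 1 holds. Fix a sweep, $a>0$ and $\alpha,\delta\in(0,1)$.*

*(i) With probability at least $1-\delta$, for all $\theta\in[0,1)$,*
$$|S(\theta)\cap N|\le\Big(1+\frac{\log(1/\delta)}{2a}\Big)\big(a+pH(\theta)\big).$$

*(ii) Consider any rule that returns either the empty set or a set $S(\hat\theta)$ with*
$$\big(1+\tfrac1{2a}\big)\big(a+pH(\hat\theta)\big)\le\alpha|S(\hat\theta)|,$$
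*where $\hat\theta$ may depend on the data. Its FDR is at most $\alpha$.*

*(iii) Suppose all null features have the same reference law $\nu$. Let $\theta_t=\nu\{T\le t\}$, and let $V_t$ be the number of null features with $\tau_f\le t$. Then for all $t$,*
$$\#\{f\in N:U_f<\theta_t\}\le V_t\le\#\{f\in N:U_f\le\theta_t\}.$$
*In particular, $\sup_t\big|V_t-|N|\theta_t\big|\le\sqrt{|N|\log(2/\delta)/2}$ with probability at least $1-\delta$.*

*Parts (i) and (ii) also hold with $\hat P_f$ in place of $P_f$.*

Part (iii) describes the false entries from both sides: on the clock $\theta_t$, they form a uniform empirical process. In that setting, part (i) bounds the false selections at a cross-validated penalty.

It remains to see how large $P_f$ is. A long, winding path might sweep far more probability than its current position suggests. For the Lasso this cannot happen. Let $\bar\Phi$ be the standard normal upper tail.

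**Theorem 3.3. (Reflection Principle)** *Let $L(\eta)=\frac12\|y-\eta\|^2$, with arbitrary $X$ and $y$.*

*(i) For a fixed path, $g\sim\mathcal N(0,I_n)$ and $t,z>0$,*
$$\Pr\Big(\max_{s\le t}\langle g,u_s\rangle\ge z\Big)\le2\bar\Phi\big(z/\|u_t\|\big).$$

*(ii) Suppose $\nu_f=\mathcal N(0,I_n)$ and $\tau_f<\infty$. Let $r$ be the Lasso residual at the arrival of $f$, and let $z_f=|\langle x_f,r\rangle|/\|r\|$. Then*
$$2\bar\Phi(z_f)\le P_f\le4\bar\Phi(z_f).$$

*(iii) If $x_f\sim\mathcal N(0,I_n)$ is independent of $y$ and the other columns, then for every fixed $\lambda>0$,*
$$\Pr\big(f\text{ is selected at some }\lambda'\ge\lambda\big)\le2\Pr\big(f\text{ is selected at }\lambda\big).$$

*The constant in each of the three upper bounds is best possible.*

The quantity $2\bar\Phi(z_f)$ is the p-value that one would report by ignoring selection altogether. For independent standard Gaussian noise features, doubling it corrects for the whole Lasso path. By Theorem 3.1, the doubled null values are jointly bounded below by independent uniforms.

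Part (iii) concerns the union of selected sets over $\Lambda$, whose expected size drives the bounds in [1, 2]. Such noise features contribute at most twice as much to this union as they do at the smallest penalty alone.

## 4 Application to Top-k Stability Selection

Assume i.i.d. rows and one of the two settings of Section 2. Draw $B$ pairs $(A_b,A_b')$ of disjoint row sets of size $\lfloor n/2\rfloor$, independently of the data [3]. Run the path on each of the $2B$ halves $A$, obtaining arrival times $T_A$ and p-values $P_f(A)$ from the reference laws $\nu_f^A$.

We consider base selections $\hat S^\lambda(A)$ and a nonincreasing level $\theta(\lambda)\in[0,1]$, possibly data-dependent, such that on every half

$$f\in\hat S^\lambda(A)\cap N\quad\Longrightarrow\quad P_f(A)\le\theta(\lambda). \tag{4.1}$$

There are two natural choices.

- **Original selections.** Take the support of $\hat w(\lambda)$, as in [1], with $\theta(\lambda)=\max_{A,f}\nu_f^A\{T_A\le1/\lambda\}$. For the Lasso with standard Gaussian noise features, Theorem 3.3 lets us use $\min\{1,\max_A4\bar\Phi(\lambda/\|r_\lambda(A)\|)\}$ instead, where $r_\lambda(A)$ is the residual.
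- **Calibrated selections.** Prescribe $\theta(\lambda)$ and take $\hat S^\lambda(A)=\{f:P_f(A)\le\theta(\lambda)\}$. This is preferable when the reference laws differ greatly, as they may in the model-X setting.

Let $\hat\Pi_f^\lambda$ be the fraction of halves that select $f$ at $\lambda$. For a finite grid $\Lambda$, the stable set $\hat S$ consists of the features whose $k$ largest values of $\hat\Pi_f^\lambda$, $\lambda\in\Lambda$, have average at least $\pi$. Let $V=|\hat S\cap N|$. With $\lambda_1<\dots<\lambda_k$ the $k$ smallest elements of $\Lambda$, put

$$\Gamma=\frac{1}{2\pi-1}\Big(a+\frac pk\sum_{i=1}^kH\big(\theta(\lambda_i)^2\big)\Big).$$

**Theorem 4.1. (Top-k Error Control after Tuning)** *In the setting above, suppose (4.1) holds. Fix $a>0$ and $\alpha,\delta\in(0,1)$.*

*(i) With probability at least $1-\delta$, simultaneously for all finite $\Lambda$, all $k\le|\Lambda|$ and all $\pi\in(1/2,1]$,*
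$$V\le\Big(1+\frac{\log(e/\delta)}{2a}\Big)\Gamma .$$

*(ii) Choose $(\Lambda,k,\pi)$ from the data in any way, with $\pi>1/2$. Report $\hat S$ if $(1+\frac1{2a})\Gamma\le\alpha|\hat S|$, and report nothing otherwise. The FDR is at most $\alpha$.*

*(iii) If $\theta$, $\Lambda$, $k$ and $\pi>1/2$ are nonrandom, then*
$$\mathbb E V\le\frac{p}{k(2\pi-1)}\sum_{i=1}^k\theta(\lambda_i)^2 .$$

Part (iii) has the form of Theorem 3.1 in [1], with $p\,\theta(\lambda_i)$ in place of $u_{\Lambda,i}$. The proof given there exchanges an expectation with a maximum over data-dependent subsets of $\Lambda$. We do not use that step, because arrival is monotone along the path. Parts (i) and (ii) permit the cross-validated $k$ and the data-driven grid proposed in [1]. None of the three parts assumes exchangeability of the nulls or a selector better than random guessing.

## 5 Conclusion

Under independent noise or model-X knockoffs, one $\ell_1$ path yields exactly independent uniform p-values for all null features. For the Lasso with standard Gaussian noise features, these p-values are within a sharp factor two of a closed formula. The exact law gives finite-sample error control for top-k stability selection after data-driven tuning.

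The results require correct reference laws, and the closed formula is proved only for squared loss. We give no general power guarantee and report no experiments. Power under strong correlation and robustness to estimated reference laws are natural next questions.

## Appendix A: Proof of Theorem 3.1

We first verify that the path has the required structure.

**Lemma A.1.** *The vector $u_t$ is well defined and jointly continuous in $(X,t)$, and (3.2) is a sweep.*

*Proof.* Solutions exist because $L$ is bounded below and the penalty is coercive. The objective is constant on the segment between two solutions, so each of its two convex terms is affine there. For the two fitted vectors $\eta,\eta'$ this gives
$$L(\eta')=L(\eta)+\langle\nabla L(\eta),\eta'-\eta\rangle.$$
Hence $\nabla L(\eta)$ is a subgradient at $\eta'$, and so equals $\nabla L(\eta')$.

Since $\lambda\|\hat w\|_1\le L(0)-\inf L$, solutions stay bounded when $(X,\lambda)$ converges to a limit with $\lambda>0$. Every limit point is a solution, and $\nabla L$ is continuous. This proves continuity for $t>0$. For small $t$, locally uniformly in $X$, zero is a solution and $u_t=-t\nabla L(0)$. It follows that $\{(X,x):T(x)\le t\}$ is closed, so $T$ is measurable.

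Now delete a set $I$ of columns, and let $u^\circ$ be the resulting path. For finite $t\le\tau$, continuity gives $|\langle x_f,u_t^\circ\rangle|\le1$ for every $f\in I$. The reduced solution, padded with zeros, therefore satisfies the optimality conditions of the full problem. Thus $u_t=u_t^\circ$ for all finite $t\le\tau$, which gives the property in Definition 1. $\square$

We use the following standard fact. If $R$ takes values in $[0,\infty]$ with distribution function $F$, and $\xi$ is an independent uniform, then $F(R-)+\xi\,(F(R)-F(R-))$ is uniform. We call this the randomized transform of $R$.

**Proof of Theorem 3.1 (Exact Null Law).** Condition on $\mathcal F$. We prove the following statement by induction on $|I|$.

> Fix $y$ and all columns outside $I$. If the columns $x_f$, $f\in I$, are independent with arbitrary laws $\nu_f$, then the $U_f$, $f\in I$, defined by (3.3) are independent uniforms.

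The case $I=\emptyset$ is trivial. Otherwise, let $T^\circ$ be the arrival time with $I$ deleted, which is a nonrandom function. Define
$$W_f=\nu_f\{T^\circ<T^\circ(x_f)\}+\xi_f\,\nu_f\{T^\circ=T^\circ(x_f)\},\qquad f\in I.$$
These are randomized transforms of independent variables, so they are independent uniforms. We show that $U$ and $W$ have the same law.

Let $\tau=\min_{f\in I}T^\circ(x_f)$, and let $J\neq\emptyset$ be the set of indices attaining the minimum. Let $\mathcal G$ be generated by $J$ and $(x_f,\xi_f)_{f\in J}$. By Definition 1,

$$\{T\le\tau\}=\{T^\circ\le\tau\},\quad\text{and } T=T^\circ\text{ on this set.} \tag{A.1}$$

For $f\in J$, it follows that $\tau_f=\tau$ and $U_f=W_f$. This common value is $\mathcal G$-measurable.

Given $\mathcal G$, all that is known about a column $f\in I\setminus J$ is that $T^\circ(x_f)>\tau$. These columns are therefore conditionally independent, with laws
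$$\nu_f'=\nu_f(\,\cdot\mid T^\circ>\tau),$$
and their $\xi_f$ remain independent uniforms. Put $c_f=\nu_f\{T^\circ\le\tau\}$. This number is $\mathcal G$-measurable, and it is almost surely less than 1 for $f\in I\setminus J$. For such $f$,
$$W_f=c_f+(1-c_f)W_f',$$
where $W_f'$ is the randomized transform of $T^\circ(x_f)$ under $\nu_f'$. The $W_f'$ are independent uniforms given $\mathcal G$.

Next, apply the induction hypothesis conditionally on $\mathcal G$. The columns in $J$ are now fixed, and those in $I\setminus J$ have laws $\nu_f'$. The full matrix, and hence $T$, is unchanged. Thus
$$U_f'=\nu_f'\{T<\tau_f\}+\xi_f\,\nu_f'\{T=\tau_f\},\qquad f\in I\setminus J,$$
are independent uniforms given $\mathcal G$. By (A.1) we have $\tau_f>\tau$ and $\nu_f'=\nu_f(\,\cdot\mid T>\tau)$, so
$$U_f=c_f+(1-c_f)U_f'.$$

The vectors $U$ and $W$ therefore have the same conditional law given $\mathcal G$, and hence the same law. Taking $I=N$ completes the proof. $\square$

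## Appendix B: Proofs of Corollary 3.2 and Theorem 4.1

Both results rest on one uniform bound.

**Lemma B.1.** *For at most $p$ independent uniforms $U_f$ and $a>0$, let*
$$Z=\sup_{0\le\theta<1}\frac{\#\{f:U_f\le\theta\}}{a+pH(\theta)}.$$
*Then $\Pr(Z>1+z/(2a))\le e^{-z}$ for all $z>0$. In particular, $\mathbb EZ\le1+1/(2a)$.*

*Proof.* The $H(U_f)$ are independent unit exponentials. Realize them as the first points of independent unit-rate Poisson processes. The numerator is then at most $K(H(\theta))$, where $K$ is a Poisson process of rate $p$.

Put $c=1+z/(2a)$, and let $\kappa>0$ solve $e^\kappa-1=c\kappa$. The process $\exp(\kappa K(s)-c\kappa ps)$ is a nonnegative martingale with mean one. By Ville's maximal inequality,
$$\Pr\big(\exists s:\ K(s)\ge c(a+ps)\big)\le e^{-c\kappa a}.$$
Finally,
$$c\kappa=\sum_{j\ge1}\frac{\kappa^j}{j!}\ \ge\ 2\sum_{j\ge1}\frac{\kappa^j}{(j+1)!}=2(c-1)=\frac za. \qquad\square$$

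**Proof of Corollary 3.2.** Since $U_f\le P_f$, Theorem 3.1 gives
$$|S(\theta)\cap N|\le Z\,(a+pH(\theta))\quad\text{for all }\theta\in[0,1),$$
with $Z$ as in Lemma B.1. This proves (i). In (ii), the false discovery proportion is at most $\alpha Z/(1+\frac1{2a})$, whose mean is at most $\alpha$.

For (iii), $\tau_f\le t$ implies $U_f\le\theta_t$, while $\tau_f>t$ implies $U_f\ge\nu\{T<\tau_f\}\ge\theta_t$. This gives the two inequalities. The last claim follows from the bound of [21]: for $M$ independent uniforms with empirical distribution function $F_M$,
$$\Pr\Big(\sup_\theta|F_M(\theta)-\theta|>\varepsilon\Big)\le2e^{-2M\varepsilon^2}.$$

For Algorithm 1, given the data, the counts are independent $\mathrm{Binomial}(m,P_f)$ variables. We may realize them as $\#\{j:\zeta_{fj}\le P_f\}$, with fresh independent uniforms $\zeta_{fj}$. Then
$$\hat P_f\ge\frac{1+\#\{j:\zeta_{fj}\le U_f\}}{m+1}.$$
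For $f\in N$, the right sides are independent and uniform on $\{1,\dots,m+1\}/(m+1)$. Subtracting from each an independent uniform on $[0,1/(m+1)]$ gives independent uniforms on $[0,1]$ that lie below the $\hat P_f$. The proofs of (i) and (ii) now apply. $\square$

**Proof of Theorem 4.1 (Top-k Error Control after Tuning).** Fix a pair $b$. The null columns on its two halves are conditionally independent. By Theorem 3.1, the variables $U_f(A_b)$ and $U_f(A_b')$, $f\in N$, are $2|N|$ independent uniforms. Hence
$$U_f^b=\max\{U_f(A_b),U_f(A_b')\}^2,\qquad f\in N,$$
are independent uniforms. Let $Z_b$ be the variable of Lemma B.1 built from them, and let $\bar Z=B^{-1}\sum_bZ_b$.

As in [2, 3], we use $\mathbf 1_E+\mathbf 1_{E'}-1\le\mathbf 1_{E\cap E'}$. Together with (4.1), this gives for every null $f$
$$2\hat\Pi_f^\lambda-1\le Q_f(\lambda):=\frac1B\sum_{b=1}^B\mathbf 1\{U_f^b\le\theta(\lambda)^2\}.$$
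The function $Q_f$ is nonnegative and nonincreasing. Its average over any $k$ elements of $\Lambda$ is thus at most its average over $\lambda_1,\dots,\lambda_k$. Summing over the stable null features yields

$$(2\pi-1)V\le\frac1k\sum_{i=1}^k\sum_{f\in N}Q_f(\lambda_i)\le(2\pi-1)\,\bar Z\,\Gamma. \tag{B.1}$$

This holds for all $(\Lambda,k,\pi)$ at once, and $\bar Z$ does not depend on them.

Taking expectations in the first inequality proves (iii). Part (ii) follows from $V\le\bar Z\Gamma$ and $\mathbb E\bar Z\le1+1/(2a)$. For (i), convexity and Lemma B.1 give
$$\mathbb E\big(2a(\bar Z-1)-z\big)_+\le e^{-z},\qquad z>0,$$
whatever the dependence among the $Z_b$. Markov's inequality then gives $\Pr(2a(\bar Z-1)>z+1)\le e^{-z}$. Take $z=\log(1/\delta)$. $\square$

## Appendix C: Proof of Theorem 3.3

The key fact is that the scaled Lasso residuals are at least as correlated as the values of a Brownian motion with the same variances. Related monotonicity properties of projection paths are classical in optimization [22].

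**Lemma C.1.** *For squared loss and $0\le s\le t$, we have $\langle u_s,u_t\rangle\ge\|u_s\|^2$. In particular, $\|u_t\|$ is nondecreasing.*

*Proof.* Assume $0<s<t$. Let $\mathcal K=\{v:\|X^\top v\|_\infty\le1\}$, which contains the whole path. We have $ty-u_t=tX\hat w$, and the optimality conditions give $\langle X\hat w,u_t\rangle=\|\hat w\|_1$. Hence
$$\langle ty-u_t,\,v-u_t\rangle=t\big(\langle\hat w,X^\top v\rangle-\|\hat w\|_1\big)\le0\qquad\text{for all }v\in\mathcal K.$$
Put $\Delta=u_t-u_s$. Apply this inequality at time $s$ with $v=u_t$, and at time $t$ with $v=u_s$:
$$\frac{\langle u_s,\Delta\rangle}{s}\ \ge\ \langle y,\Delta\rangle\ \ge\ \frac{\langle u_s,\Delta\rangle+\|\Delta\|^2}{t}.$$
Thus $(t-s)\langle u_s,\Delta\rangle\ge s\|\Delta\|^2\ge0$. The last claim follows from the Cauchy–Schwarz inequality. $\square$

**Proof of Theorem 3.3 (Reflection Principle).** We use Slepian's lemma [23]: if centered Gaussian vectors $G,G'$ have equal variances and $\mathbb EG_iG_j\ge\mathbb EG_i'G_j'$ for all $i,j$, then $\Pr(\max_iG_i>z)\le\Pr(\max_iG_i'>z)$ for every $z$.

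(i) Let $\mathsf B$ be a standard Brownian motion. By Lemma C.1, Slepian's lemma applies to $G_s=\langle g,u_s\rangle$ and $G_s'=\mathsf B(\|u_s\|^2)$ on any finite set of times. By continuity of the path and the Brownian reflection principle,
$$\Pr\Big(\max_{s\le t}G_s>z\Big)\le\Pr\Big(\max_{v\le\|u_t\|^2}\mathsf B(v)>z\Big)=2\bar\Phi\big(z/\|u_t\|\big).$$
The right side is continuous in $z$, so the bound also holds with a weak inequality on the left.

(ii) At $t=\tau_f$ we have $|\langle x_f,u_t\rangle|=1$ and $u_t=tr$, so $1/\|u_t\|=z_f$. Moreover, $P_f=\Pr(\max_{s\le t}|G_s|\ge1)$. Keeping only $s=t$ gives the lower bound. Applying (i) to $g$ and $-g$ gives the upper bound.

(iii) Condition on $y$ and the other columns. Let $u^\circ$ be the path without $f$, and put $t=1/\lambda$. By Lemma A.1, $\tau_f=T^\circ(x_f)$. So by (i), the probability that $f$ is selected at some $\lambda'\ge\lambda$ is at most $4\bar\Phi(1/\|u_t^\circ\|)$.

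If $|\langle x_f,u_t^\circ\rangle|>1$, then every solution at $\lambda$ selects $f$. Otherwise it would solve the reduced problem and violate the optimality condition for $f$. If $|\langle x_f,u_t^\circ\rangle|<1$, then $u_t=u^\circ_t$ and no solution selects $f$. Thus $f$ is selected at $\lambda$ with conditional probability $2\bar\Phi(1/\|u_t^\circ\|)$. Taking expectations proves (iii).

*Sharpness.* For $z>0$ and $M>1$, take $X=z\sqrt n\,I_n$ and $y_i=M^{-i}/(z\sqrt n)$. Soft thresholding gives
$$(u_t)_i=\frac{\min\{tM^{-i},1\}}{z\sqrt n}.$$
At $t=M^n$ we have $\|u_t\|=1/z$, and the last column arrives with $z_f=z$. As $M\to\infty$,
$$\langle g,u_{M^j}\rangle\to\frac{g_1+\dots+g_j}{z\sqrt n},\qquad j=1,\dots,n.$$
Let $n\to\infty$ next. The probability that one of these values exceeds 1 tends to $2\bar\Phi(z)$, so (i) is sharp. The probability that one of them exceeds 1 in absolute value tends to
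$$\Pr\Big(\max_{v\le1}|\mathsf B(v)|>z\Big)\ge4\bar\Phi(z)-4\bar\Phi(3z).$$
The ratio of this probability to $2\bar\Phi(z)$ tends to 2 as $z\to\infty$. The last column therefore shows that (ii) is sharp. Appending an independent standard Gaussian column to this design, with $\lambda=M^{-n}$, shows that (iii) is sharp. $\square$
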